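# Exact Record-Count Rates for Multi-Head Attention Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft prompt steers a frozen attention layer through equally weighted records, and the number required can grow exponentially with the attention gain. Recent work found the exponent for two scalar heads, the target $\tanh q$ and two record sets: a square and the top eigenspace of a particular value map. We determine the exponent for any number of heads, vector queries, arbitrary key and value maps, every compact convex record set and every continuous target, at every tolerance except the feasibility threshold. It is the value of a convex program that does not involve the gain. Under head symmetry the program reduces to one integral, which gives exact rates for many heads, for strips of every width and for RMSNorm without a margin condition. With scalar keys, the eigenspace restriction strictly raises the exponent for every positive semidefinite value map that leaves no head uncoupled. In the original model and its many-head version, every proper subspace does so whenever the unrestricted exponent is positive. In that regime the logarithm of the unrestricted count at gain $m$ and tolerance $\delta$ has a second term of order exactly $\delta^{-1}\log m$.

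## 1 Introduction

Prompt tuning and prefix tuning adapt a frozen Transformer by giving its attention heads additional records to read (Lester et al., 2021; Li & Liang, 2021). When fixed projections compute all keys and values from the same record, a choice that helps one head also affects the others. We study how many records are needed to produce a prescribed response, and how this number depends on the set from which they are drawn.

Anonymous (2026), cited below as A26, answered this question in a model with two heads, a scalar query $|q|\le Q$, target $\tanh q$ and a value map with eigenvalues $1$ and $A>1$. Write $t=\tanh Q$ and $J(s)=\int_0^s\operatorname{artanh}r\,dr$. At gain $m$ and tolerance $\delta$, the optimal count is $e^{mR+o(m)}$, where

$$R=J\Big(\Big[\frac{t-(A+1)\delta}{A}\Big]_+\Big)\qquad\text{or}\qquad R=\frac1A J([t-2\delta]_+) \tag{1}$$

according as records range over a square or over the top eigenspace. A26 also gives bounds for thin strips and nearby value maps. It lists three open problems: exact strip rates, robustness beyond those nearby maps, and theorems for more heads.

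We address all three through one rate theorem. Give each record a price, and let a head retrieve the record that maximizes score minus price. The exponent is the infimum of the largest price over all such menus that reproduce the target. Relative entropy turns a library into a menu, and multiplicities turn a menu back into a library. Menus, unlike libraries, can be averaged, so symmetry and perturbation arguments become available for any number of heads.

Our contributions are:

1. **An exact rate for general layers**, with a converse valid at every finite gain (Theorem 1).
2. **A closed form under head symmetry**, covering many heads, all strips, normalized records and radial vector targets (Theorem 2, Sections 3.2 and 4).
3. **Global restriction losses**, for all coupled positive semidefinite value maps and, in the model of A26 with any number of heads, for all proper subspaces (Theorems 3 and 4).
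4. **The order of the second term** in the unrestricted count, and a bounded count beyond the critical tolerance (Theorem 5).

## 2 The counted multi-head interface

**General layers.** Let $X$ be a compact metric space of queries and $K\subset\mathbb R^D$ a nonempty compact convex set of allowed records. Head $h\in\{1,\dots,H\}$ has a continuous score map $\theta_h:X\to\mathbb R^D$ and a linear value-output map $V_h:\mathbb R^D\to\mathbb R^{D'}$. For an ordinary head, $\theta_h(q)=W_{\mathrm{key},h}^\top W_{\mathrm{query},h}\,q$. A *library* is a multiset $\{z_1,\dots,z_N\}\subset K$. Its response at gain $m>0$ is

$$G(q)=\sum_{h=1}^H V_h\sum_{i=1}^N\pi_i^{\theta_h(q)}z_i,\qquad \pi_i^\theta=\frac{e^{m\langle\theta,z_i\rangle}}{\sum_j e^{m\langle\theta,z_j\rangle}}.$$

Fix a continuous target $g:X\to\mathbb R^{D'}$ and a norm. Let $N_K(m,\delta)$ be the least $N$ for which $\sup_q\|G(q)-g(q)\|\le\delta$ is achievable, or $\infty$ if there is none. Repeated records count separately.

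**Special layers.** Our explicit results concern three nested classes.

- A *coordinate layer* has $D=H\ge2$, $X=[-Q,Q]$, $\theta_h(q)=qe_h$ and $V_hz=(Wz)_h/H$ for a matrix $W$. Its target $g$ is odd, continuous and strictly increasing, and $t=g(Q)$. Unrestricted records range over the cube $B=[-1,1]^H$.
- It is *exchangeable* if $(Wz)_h=az_h+\frac b{H-1}\sum_{k\ne h}z_k$ for some real $a,b$.
- It is *standard* if, in addition, $g=\tanh$, $a=1+\epsilon$ and $b=-\epsilon$ with $\epsilon>0$. We then put $A=1+2\epsilon$.

The model of A26 is the standard layer with $H=2$, after dividing records and outputs by $m$. A26 also includes two prescribed anchor records near the origin. Its Theorems 1–2 and Proposition 8 show that (1) holds without them, and we omit them (see Appendix A.4).

## 3 Exact rates and global restriction losses

Let $P$ be the orthogonal projection onto $\operatorname{span}(K-K)$. Since $\pi^\theta=\pi^{P\theta}$, only the compact set $\Theta=\bigcup_hP\theta_h(X)$ matters. A *menu* is a continuous map $(z,\ell):\Theta\to K\times[0,\infty)$ such that

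$$\langle\theta,z(\theta)\rangle-\ell(\theta)\ \ge\ \langle\theta,z(\theta')\rangle-\ell(\theta')\qquad(\theta,\theta'\in\Theta). \tag{2}$$

Its *cost* is $\max\ell$. It is *$\delta$-accurate* if $\|\sum_hV_hz(P\theta_h(q))-g(q)\|\le\delta$ for all $q$. Let $R_K(\delta)\in[0,\infty]$ be the infimum of the costs of $\delta$-accurate menus, and put $\delta_K=\inf\{\delta\ge0:R_K(\delta)<\infty\}$.

**Theorem 1 (Exact rate for general layers).** *For every $m>0$ and $\delta\ge0$,*

$$\log N_K(m,\delta)\ge mR_K(\delta).$$

*The function $R_K$ is convex and nonincreasing. For $\delta<\delta_K$ no accurate library exists. For every $\delta>\delta_K$,*

$$\lim_{m\to\infty}\frac{\log N_K(m,\delta)}m=R_K(\delta).$$

**Theorem 2 (Closed form under head symmetry).** *Consider an exchangeable layer and $0<\delta<t$. Let $K$ be invariant under coordinate permutations and under $z\mapsto-z$. Let $L(x)$ and $U(x)$ be the minimum and maximum of $ax+by$ over*

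$$\{y:\ |y|\le x,\ (x,y,\dots,y)\in K\},$$

*for those $x\ge0$ at which this set is nonempty. If $\max U<t-\delta$, then $R_K(\delta)=\infty$. Otherwise*

$$R_K(\delta)=\int_0^{\lambda_K}g^{-1}\big([L(x)-\delta]_+\big)\,dx,\qquad\lambda_K=\min\{x:U(x)\ge t-\delta\}. \tag{3}$$

**Theorem 3 (Strict loss for coupled value maps).** *Consider a coordinate layer with all $W_{hh}\ge0$ and with $g$ concave on $[0,Q]$. Let $E\ne\{0\}$ be a subspace on which*

$$(Wz)_h=\Lambda_hz_h,\qquad\text{with constants }\Lambda_h>W_{hh}\quad(1\le h\le H). \tag{4}$$

*Put $\rho=\max_hW_{hh}/\Lambda_h$, $\bar\Lambda=H^{-1}\sum_h\Lambda_h$ and $S=H^{-1}\sum_{h,k}|W_{hk}|$. For every $0<\delta<t/2$,*

$$R_{E\cap B}(\delta)>0\qquad\text{and}\qquad R_B(\delta)\le\Big(1-\frac{(1-\rho)S}{2S+4\bar\Lambda}\Big)R_{E\cap B}(\delta). \tag{5}$$

*If also $\delta>t-S$, then $\delta>\delta_B$, and $N_{E\cap B}(m,\delta)/N_B(m,\delta)$ grows at least exponentially in $m$.*

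**Theorem 4 (Every proper subspace loses).** *For a standard layer and $0<\delta<t/(A+1)$, there is $c>0$ such that $R_{E\cap B}(\delta)\ge R_B(\delta)+c$ for every proper linear subspace $E\subset\mathbb R^H$.*

**Theorem 5 (The second term).** *For a standard layer there are $c,C>0$, depending only on $Q,\epsilon,H$, with the following property. If $0<\delta<t/(A+1)$, then for all sufficiently large integers $m$,*

$$m^{c/\delta}e^{mR_B(\delta)}\ \le\ N_B(m,\delta)\ \le\ m^{C/\delta}e^{mR_B(\delta)}.$$

*If $\delta>t/(A+1)$, then $N_B(m,\delta)$ stays bounded as $m\to\infty$.*

**Scope of the theorems.** For a symmetric matrix, the top eigenvalue equals $W_{hh}$ only if $e_h$ is an eigenvector. Thus Theorem 3 applies to the top eigenspace of every positive semidefinite $W$ with a nonzero off-diagonal entry in each row. Some coupling is necessary, since for $W=I$ the restriction is vacuous. The theorem also covers nonsymmetric $W$ and any line $\mathbb Rv$ with $(Wv)_h/v_h>W_{hh}$ for all $h$. The factor in (5) does not depend on the target, the query range or the tolerance.

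Theorem 4 shows that removing even one of the $H$ dimensions has an exponential cost, however that dimension is chosen. Theorem 5 sharpens the $o(m)$ term of A26 in its own model. For $t/(A+1)<\delta<t/2$, it shows that a bounded number of unrestricted records do the work of exponentially many eigenspace records.

### 3.1 Why prices determine the count

For a library, take $z(\theta)$ to be the mean retrieved record and $\ell(\theta)$ the relative entropy of attention from uniform, divided by $m$. The Gibbs variational principle is then (2), and every price is at most $m^{-1}\log N$.

Conversely, given a menu of cost $C$, store about $e^{m(C-\ell(\theta))}$ copies of $z(\theta)$ for finitely many $\theta$. These multiplicities subtract the price from each logit. The obstacle is ties, since records with equal keys and equal prices can have very different values. Mixing in a small quadratic menu breaks all ties simultaneously, for all heads.

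Condition (2) also describes how heads interact. A record intended for one head must not attract another. Under symmetry this is exactly the constraint $|y|\le x$ in Theorem 2. The largest available value $U$ fixes how far the retrieved key must travel, and the smallest available value $L$ fixes how early it may do so.

### 3.2 Many heads and strips of every width

**Corollary 6 (Explicit rates).** *Consider a standard layer and $0<\delta<t$, and put $\lambda=(t-\delta)/A$. Each set below has $\delta_K=0$.*

*(a) For every $H\ge2$, $R_B(\delta)=J([\lambda-\delta]_+)$.*

*(b) For the top eigenspace $E=\{z:\sum_hz_h=0\}$,*

$$R_{E\cap B}(\delta)=\frac{J([t-2\delta]_+)}{1+\epsilon H/(H-1)}.$$

*(c) For $H=2$ and the strip $K_\tau=\{z\in B:|z_1+z_2|\le\tau\}$,*

$$R_{K_\tau}(\delta)=\frac1AJ([t-2\delta-\epsilon\tau]_+)+\Big(1-\frac1A\Big)J([\tau/2-\delta]_+)\qquad(0\le\tau\le2\lambda),$$

*and $R_{K_\tau}(\delta)=R_B(\delta)$ for $\tau\ge2\lambda$. When $R_B(\delta)>0$, the strip has a strictly larger rate if and only if $\tau<2\lambda$.*

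Parts (a) and (b) recover (1) at $H=2$, and show that for $\delta<t/2$ the gap widens as heads are added. Part (c) replaces the lower bound $A^{-1}J([t-2\delta-2\epsilon\tau]_+)$ from Proposition 4 of A26 by the exact value.

## 4 Normalized records and vector queries

In the RMSNorm realization of A26, the projected records fill the open or closed unit disk. Our construction uses only relative interior points, so both have the rate of the closed disk $\mathbb D$. A26 determined this rate under the assumption $t/A<1/\sqrt2$.

**Corollary 7 (RMSNorm without a margin).** *For the standard layer with $H=2$, we have $\delta_{\mathbb D}=0$. For $0<\delta<t$, the rate $R_{\mathbb D}(\delta)$ is given by (3) with*

$$L(x)=(1+\epsilon)x-\epsilon w(x),\qquad U(x)=(1+\epsilon)x+\epsilon w(x),\qquad w(x)=\min\{x,\sqrt{1-x^2}\}.$$

*It equals $R_B(\delta)$ if $(t-\delta)/A\le1/\sqrt2$, and is strictly larger otherwise.*

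A coordinate layer also has a $d$-dimensional version. Records are matrices $Z\in\mathbb R^{H\times d}$. Head $h$ uses row $h$ of $Z$ as its key and row $h$ of $WZ$ as its value, and the heads are averaged. Queries fill the Euclidean ball of radius $Q$. The target is $g(|q|)q/|q|$, and error is Euclidean.

**Proposition 8 (The query dimension does not affect the rate).** *Let $\mathcal K\subset\mathbb R^{H\times d}$ be nonempty, compact, convex and invariant under right multiplication by orthogonal matrices. Put $K=\{v:ve^\top\in\mathcal K\}$ for a unit vector $e$. Then $R_{\mathcal K}=R_K$.*

The rates and gaps in Theorems 2–4 therefore hold in every query dimension. The cube corresponds to matrices whose rows have norm at most one, and $E$ corresponds to $E\otimes\mathbb R^d$.

## 5 Relationship to prior work

**Counted attention control.** The problem, the standard two-head model and the entropy-area bound are due to A26. So is the insight that unrestricted records save by finishing retrieval early and then varying their values. Our upper bound in Theorem 5 is a quantitative form of its shifted binomial base and palette. The unrestricted converse of A26 passes to an auxiliary library of $2N^2$ records. Averaging menus avoids that step and removes its additive loss of $\frac12\log2$.

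**Prompt length and cache size.** Petrov et al. (2024), Hu et al. (2025) and Hsu & Lai (2026) prove universality of prompting for suitable weights. Meyer et al. (2025) bound what a prompt of given length can memorize. Liberty et al. (2026) and Cohen (2026) give nearly matching worst-case bounds, exponential in the query radius, on subsets of a given cache that preserve its output. Theorem 1 instead gives the exponent for each individual layer, record set and target.

**Convex analysis and mechanism design.** Condition (2) is incentive compatibility, whose connection with cyclic monotonicity is classical (Rockafellar, 1966; Rochet, 1987). Identity (8) below is the payment formula of Myerson (1981). Huang & Kannan (2012) used entropy-based payments to make the exponential mechanism truthful, and mixing with a strictly truthful rule is a familiar way to break ties. Log-sum-exp functions with free biases approximate convex functions (Calafiore et al., 2020), and softmax networks approximate their gradients (Chaudhari et al., 2024). Our quadratic menu acts like the Gaussian kernels used by A26 and by Hsu & Lai. We claim none of these tools. Our contribution is to identify the record count with the price range and to solve or compare the resulting programs.

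## 6 Discussion, limitations, and conclusion

**Interpretation.** Equal-weight records can emulate logit biases only through repetition. The exponent measures the range of biases that the target requires, given the keys and values available in $K$.

**Limitations.** We treat one layer that attends only to the records, with a convex record set and growing gain. Competing context tokens and discrete vocabularies are not covered. At $\delta=\delta_K$ we prove only the converse. Outside the symmetric case the rate is an infinite-dimensional convex program, for which we give no closed form. The constants in Theorem 5 do not match. We make no empirical claim about trained models.

**Conclusion.** The two rates in (1) are instances of one formula for multi-head attention. The gap between them persists across coupled value maps, head counts and query dimensions.

## Guide to the appendices

| Result | Appendix |
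|---|---|
| Theorem 1 | A |
| Theorem 2, Corollaries 6 and 7 | B |
| Theorem 3 | C |
| Theorem 4 | D |
| Theorem 5 | E |
| Proposition 8 | F |

## A The general rate theorem

For a menu, let $\Gamma(\theta,\theta')\ge0$ denote the left side of (2) minus the right side.

### A.1 Step 1. Turn a library into a menu

Given a library of size $N$, let $u_N$ be uniform on its indices and set

$$z(\theta)=\sum_i\pi_i^\theta z_i,\qquad\ell(\theta)=m^{-1}D_{\mathrm{KL}}(\pi^\theta\|u_N). \tag{6}$$

These maps are continuous, $z(\theta)\in K$ by convexity, and $0\le\ell\le m^{-1}\log N$. For any probability vector $p$,

$$m\Big\langle\theta,\sum_ip_iz_i\Big\rangle-D_{\mathrm{KL}}(p\|u_N)=\log\Big(\frac1N\sum_ie^{m\langle\theta,z_i\rangle}\Big)-D_{\mathrm{KL}}(p\|\pi^\theta).$$

Comparing $p=\pi^\theta$ with $p=\pi^{\theta'}$ proves (2). The menu has the same response as the library. This proves the converse, including infeasibility for $\delta<\delta_K$.

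A convex combination of menus is a menu. Its error and cost are at most the corresponding combinations of errors and costs. Hence $R_K$ is convex. It is nonincreasing by definition, so it is finite and continuous on $(\delta_K,\infty)$.

### A.2 Step 2. Break all ties

Fix $\delta_K<\delta'<\delta$ and a $\delta'$-accurate menu $(z,\ell)$. Choose $z_0$ in the relative interior of $K$. Because $\Theta$ is a bounded subset of $\operatorname{span}(K-K)$, there is $c>0$ such that $z_0+c\Theta$ lies in that relative interior. For $0<\eta<1$ define

$$z_\eta(\theta)=(1-\eta)z(\theta)+\eta(z_0+c\theta),\qquad\ell_\eta(\theta)=(1-\eta)\ell(\theta)+\tfrac12\eta c|\theta|^2.$$

This menu takes values in the relative interior, and its gap satisfies

$$\Gamma_\eta(\theta,\theta')=(1-\eta)\Gamma(\theta,\theta')+\tfrac12\eta c|\theta-\theta'|^2.$$

For small $\eta$ its error is strictly below $\delta$. Its cost $C_\eta$ tends to $\max\ell$ as $\eta\downarrow0$.

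### A.3 Step 3. Turn the menu into a library

Fix $\omega>0$. Choose $r>0$ so that $|\theta-\theta'|\le r$ implies $|z_\eta(\theta)-z_\eta(\theta')|\le\omega$, and put $\gamma=\eta cr^2/2$. The function $\Gamma_\eta$ is uniformly continuous and vanishes on the diagonal. There is therefore a finite $T\subset\Theta$ such that every $\theta\in\Theta$ has some $\theta'\in T$ with $\Gamma_\eta(\theta,\theta')\le\gamma/2$.

For each $\theta'\in T$, store $\lceil e^{m(C_\eta-\ell_\eta(\theta'))}\rceil$ copies of $z_\eta(\theta')$. The count is at most $2|T|e^{mC_\eta}$.

Up to a factor independent of $\theta'$, the total softmax weight of these copies at $\theta$ lies between $e^{-m\Gamma_\eta(\theta,\theta')}$ and twice that number. Thus the types with $|\theta'-\theta|>r$ receive total attention at most $2|T|e^{-m\gamma/2}$. The mean retrieved record is within $\omega+o(1)$ of $z_\eta(\theta)$, uniformly on $\Theta$.

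For small enough $\omega$, the library is accurate for all large $m$. Hence $\limsup m^{-1}\log N_K(m,\delta)\le C_\eta$. Let $\eta\downarrow0$, take the infimum over menus, and let $\delta'\uparrow\delta$. Continuity of $R_K$ completes the proof of Theorem 1. □

### A.4 Restoring anchors

For the square, the disk and strips of positive width, the anchors of A26 lie in $K$ for large $m$, so the converse applies to anchored libraries. For the upper bound, use an odd menu (Appendix B.1), $z_0=0$ and $T=-T$. The library is then invariant under negation, so each partition sum is at least its count. The anchors have bounded logits. After the library is repeated $\lceil m\rceil$ times, they receive attention $O(1/m)$, which the strict error slack absorbs. The rates are unchanged.

## B Path systems and the closed form

### B.1 Step 1. Reduce a menu to paths

Consider a coordinate layer with $K=-K$. Taking $\theta=0$ in (2) shows that $\ell(0)=\min\ell$. Replace a menu by

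$$\tfrac12\big(z(\theta)-z(-\theta)\big),\qquad\tfrac12\big(\ell(\theta)+\ell(-\theta)\big)-\ell(0).$$

We call the result *odd*. Its cost is no larger, and since $g$ is odd, neither is its error.

For $0\le q\le Q$ write $z^h(q)=z(qPe_h)$, $\ell_h(q)=\ell(qPe_h)$ and $x_h(q)=z^h_h(q)$. These functions are continuous and vanish at $0$. Condition (2) becomes

$$qx_h(q)-\ell_h(q)\ \ge\ q|z^k_h(s)|-\ell_k(s)\qquad\text{for all }h,k\text{ and }q,s\in[0,Q]. \tag{7}$$

Call any such family with values in $K$ a *path system*. Its response is $F(q)=H^{-1}\sum_h(Wz^h(q))_h$. Path systems are closed under convex combinations. If $K$ has nonempty interior, every path system defines a menu by $z(\pm qe_h)=\pm z^h(q)$ and $\ell(\pm qe_h)=\ell_h(q)$.

For $s<q$, using (7) in both directions with $k=h$ gives

$$s\,(x_h(q)-x_h(s))\le\ell_h(q)-\ell_h(s)\le q\,(x_h(q)-x_h(s)).$$

So $x_h$ is nondecreasing and nonnegative, and summing over fine partitions gives

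$$\ell_h(q)=\int_0^qs\,dx_h(s)=\int_0^q\big(x_h(q)-x_h(s)\big)\,ds. \tag{8}$$

Conversely, suppose all heads share a continuous nondecreasing key path $x$ with $x(0)=0$, prices are given by (8), and $|z^k_h|\le x$. Then (7) holds, because $\int_s^q(q-r)\,dx(r)\ge0$ for either order of $s$ and $q$. We call such a system *synchronous*.

Finally, for any path system let $x(q)$ be the mean of the $x_h(q)$ and $y(q)$ the mean of the $z^k_h(q)$ over $h\ne k$. Averaging (7) over $h\ne k$ with $s=q$ cancels the prices, so

$$|y(q)|\le x(q). \tag{9}$$

For an exchangeable layer, $F=ax+by$.

### B.2 Step 2. Prove the lower bound

The set $\{(x,y):|y|\le x,\ (x,y,\dots,y)\in K\}$ is compact and convex in the plane. Its upper and lower boundary functions are therefore continuous. It follows that $L$ is continuous and convex, $U$ is continuous and concave, and $L(0)=U(0)=0$.

Take a $\delta$-accurate path system. The vector $(x(q),y(q),\dots,y(q))$ is an average of permutations of the $z^h(q)$, so it lies in $K$. With (9), this gives

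$$L(x(q))\le F(q)\le U(x(q)).$$

In particular $U(x(Q))\ge t-\delta$. This proves the infeasibility claim, and otherwise shows that $x(Q)\ge\lambda_K$.

On $[0,\lambda_K]$ we have $0\le U\le t-\delta$ and $L\le U$. Hence $\sigma(x)=g^{-1}([L(x)-\delta]_+)$ is defined, continuous and less than $Q$ there. It is nondecreasing because $[L-\delta]_+$ is convex, nonnegative and zero at $0$. Whenever $x(q)\le\lambda_K$, the inequality $L(x(q))\le g(q)+\delta$ gives $q\ge\sigma(x(q))$. Averaging (8) shows that the cost is at least

$$\int_0^Qq\,dx(q)\ge\int_0^{\lambda_K}\sigma(x)\,dx.$$

### B.3 Step 3. Attain the bound

Choose $\eta>0$ so small that $\sigma(\lambda_K)+\eta\lambda_K\le Q$ and $g$ varies by at most $\delta$ on intervals of length $\eta\lambda_K$. Let $x(q)$ be the inverse of $x\mapsto\sigma(x)+\eta x$, continued as the constant $\lambda_K$.

Since $q\ge\sigma(x(q))$, we have $L(x(q))\le g(q)+\delta$. We also have $U(x(q))\ge g(q)-\delta$. This is immediate when $x(q)=\lambda_K$, and otherwise

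$$g(q)-\delta\le g(\sigma(x(q)))=[L(x(q))-\delta]_+\le U(x(q)).$$

Let $v(q)$ be the point of $[L(x(q)),U(x(q))]$ nearest to $g(q)$. It is continuous and within $\delta$ of $g(q)$. Put $y=(v-ax)/b$ if $b\ne0$, and take the largest admissible $y$ if $b=0$. Let $z^h$ have $x$ in position $h$ and $y$ elsewhere. This is a $\delta$-accurate synchronous system of cost $\int_0^{\lambda_K}\sigma+\eta\lambda_K^2/2$.

It defines a menu even when $K$ has empty interior. In that case $\operatorname{span}K$ is a nonzero proper permutation-invariant subspace, hence $\mathbb R\mathbf 1$ or $\mathbf 1^\perp$. In either subspace $z^h(q)=c(q)Pe_h$, where $c(q)$ and $|Pe_h|$ do not depend on $h$. Thus $\pm z^h(q)$ and its price are continuous functions of $\pm qPe_h$. Letting $\eta\downarrow0$ proves Theorem 2. □

### B.4 Step 4. Evaluate the examples

For the cube, $L(x)=x$ and $U(x)=Ax$. For the eigenspace, $y=-x/(H-1)$, so $L(x)=U(x)=(1+\epsilon H/(H-1))x$. Integration gives Corollary 6(a) and (b).

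For the strip, $-x\le y\le\min\{x,\tau-x\}$. Hence $U(x)=Ax$ and $L(x)=\max\{x,Ax-\epsilon\tau\}$, and the two branches meet at $x=\tau/2$. For $\tau\le2\lambda$, splitting (3) there gives

$$J([\tau/2-\delta]_+)+\frac1A\Big(J([t-2\delta-\epsilon\tau]_+)-J([\tau/2-\delta]_+)\Big).$$

For $\tau\ge2\lambda$ the integrand equals that of the cube. If $\tau<2\lambda$ and $\lambda>\delta$, it is strictly larger near $x=\lambda$. This proves (c).

For the disk, $|y|\le w(x)$. The functions $L,U$ agree with those of the square on $[0,1/\sqrt2]$, which gives equality when $\lambda\le1/\sqrt2$. Beyond that interval $U(x)<Ax$. If $\lambda>1/\sqrt2$, then $\lambda_{\mathbb D}>\lambda>\delta$, and $L(x)\ge x$ makes the integral strictly larger.

In all these cases $\max U\ge1>t$, so $\delta_K=0$. □

## C Strict loss for coupled value maps

Write $u=g+\delta$ and $I=\int_0^Q[t-2\delta-g(q)]_+\,dq>0$. Put

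$$\gamma=1+2\bar\Lambda/S,\qquad p=(1-\rho)/\gamma\in(0,1).$$

### C.1 Step 1. Bound the restricted cost

If $R_{E\cap B}(\delta)=\infty$, then (5) is trivial. Otherwise take a $\delta$-accurate path system in $E\cap B$ of cost $C$. By (4), its response $F=H^{-1}\sum_h\Lambda_hx_h$ is nonnegative and nondecreasing. By (8),

$$\bar\Lambda C\ge\int_0^Q\big(F(Q)-F(q)\big)\,dq\ge I. \tag{10}$$

This proves positivity. Also $t-\delta\le F(Q)\le S$.

### C.2 Step 2. Build a cheaper system that overshoots

This step uses only $t-\delta\le S$. For small $\eta>0$ set

$$F_1(q)=\min\big\{t-\delta,\ g(\min\{\gamma q,Q\})+\delta,\ q/\eta\big\}.$$

It is continuous, nondecreasing and zero at $0$. For small $\eta$, each of the three terms is at least $g(q)-\delta$. Concavity gives $g(\min\{\gamma q,Q\})\le\gamma g(q)$. Thus

$$g-\delta\le F_1\le\gamma u.$$

Let head $h$ retrieve $F_1(q)/S$ times the vector with entry $1$ in position $h$ and $\operatorname{sgn}W_{hk}$ in position $k\ne h$. This is a synchronous system in $B$ with response $F_1$. By (8), its cost is at most $(I/\gamma+\eta t^2/2)/S$. By (10), this is at most $C/2+O(\eta)$.

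The same construction with $1$ in place of $\gamma$ is $\delta$-accurate. Hence $\delta_B\le[t-S]_+$.

### C.3 Step 3. Cancel the overshoot at no cost

Define the continuous function

$$\kappa(q)=\min\Big\{1,\frac{u(q)-pF_1(q)}{(1-p)u(q)}\Big\}.$$

Since $F_1\le\gamma u$, we have $\kappa\ge1-p\gamma=\rho$. In the restricted system, multiply every coordinate of $z^h(q)$ except the $h$th by

$$\frac{\kappa(q)\Lambda_h-W_{hh}}{\Lambda_h-W_{hh}}\in[0,1].$$

The records stay in $B$. Inequality (7) survives with the same prices, because its right side can only decrease. By (4), those coordinates contributed $(\Lambda_h-W_{hh})x_h$ to the value of head $h$. The new response is therefore $\kappa F$.

Average this system and that of Step 2 with weights $1-p$ and $p$. The response is $F_2=(1-p)\kappa F+pF_1$. The definition of $\kappa$ and the bound $F\le u$ give $F_2\le u$. Where $\kappa=1$, both $F$ and $F_1$ are at least $g-\delta$. Where $\kappa<1$,

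$$F_2=u-(1-p)\kappa\,(u-F)\ge u-2\delta=g-\delta.$$

So the average is $\delta$-accurate, with cost at most $(1-p/2)C+O(\eta)$. Letting $\eta\downarrow0$ and minimizing over $C$ proves (5). The statement about counts follows from Theorem 1. □

## D Every proper subspace loses

In this appendix and the next, the layer is standard and, unless stated otherwise, $0<\delta<t/(A+1)$. Put

$$\lambda=\frac{t-\delta}A,\qquad\beta=\lambda-\delta>0,\qquad q_*=\operatorname{artanh}\beta,\qquad u=\tanh+\delta.$$

Then $R:=R_B(\delta)=J(\beta)=\int_0^{q_*}(\lambda-u)\,dq$. For an accurate path system, $F=Ax-\epsilon(x+y)$, and (9) gives

$$x\le F\le u,\qquad x(Q)\ge F(Q)/A\ge\lambda. \tag{11}$$

### D.1 Step 1. Describe nearly optimal systems

Suppose an accurate path system in $B$ has cost $R+\xi$. Implied constants below depend only on $Q,\epsilon,H,\delta$. By (8),

$$R+\xi\ge\frac1H\sum_h\ell_h(Q)\ge R+q_*\big(x(Q)-\lambda\big)+\int_0^{q_*}(u-x)\,dq. \tag{12}$$

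Both added terms on the right are nonnegative. Consequently $\ell_h(Q)=R+O(\xi)$ for every $h$, and

$$0\le\epsilon\big(x(Q)+y(Q)\big)\le A\big(x(Q)-\lambda\big)=O(\xi).$$

By (7) with $q=s=Q$, each number $x_h(Q)+z^k_h(Q)$ with $h\ne k$ is at least $-O(\xi)$. Their mean is $x(Q)+y(Q)$. Therefore

$$z^k_h(Q)=-x_h(Q)+O(\xi)\qquad(h\ne k).$$

For small $\xi$, (8) also gives $x_h(Q)\ge\ell_h(Q)/Q\ge R/(2Q)$.

### D.2 Step 2. Exclude every hyperplane

Suppose all records are orthogonal to a unit vector $\nu$. Put $w_h=\nu_hx_h(Q)$, so that $|w|\ge R/(2Q)$ for small $\xi$. The equations $\langle\nu,z^k(Q)\rangle=0$ give

$$(2I_H-\mathbf 1\mathbf 1^\top)w=O(\xi).$$

For $H\ge3$ this matrix has eigenvalues $2$ and $2-H$, so it is invertible. Thus $\xi$ is bounded below independently of $\nu$.

For $H=2$ we obtain $w_1-w_2=O(\xi)$, which for small $\xi$ forces $\nu_1\nu_2>0$. Every vector orthogonal to $\nu$ then has a second coordinate that is a negative multiple of its first. Hence $y\le0$ and $(1+\epsilon)x\le F\le u$. Now (12) gives $\xi\ge q_*\delta\epsilon/(1+\epsilon)$. This proves Theorem 4. □

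## E The second term

Throughout, $\delta$ is fixed and $m\to\infty$ through the integers.

### E.1 Step 1. Build a base with controlled error

We use a shifted truncated binomial, as in A26. Let $k_m$ be the largest integer of the parity of $m$ with $k_m\le\beta m$. Put $b(k)=\binom m{(m+k)/2}$ and $\delta_m=\delta-1/m$. For each $k=-k_m,-k_m+2,\dots,k_m$, store $\lceil m^2b(k)/b(k_m)\rceil$ copies of each of the two records $(k/m\pm\delta_m)\mathbf 1$.

The standard estimate

$$(m+1)^{-1}e^{-mJ(|k|/m)}\le2^{-m}b(k)\le e^{-mJ(|k|/m)} \tag{13}$$

shows that this base has $O(m^3e^{mR})$ records. On diagonal records values equal keys. The response is therefore

$$F_0(q)=\mu(q)+\delta_m\tanh(m\delta_mq),$$

where $\mu$ is the tilted mean of $k/m$. By (13), the tilted law concentrates at the maximizer of $qs-J(|s|)$ on $[-\beta,\beta]$. Thus $\mu(q)\to\min\{\tanh q,\beta\}$. The convergence is uniform on $[0,Q]$ because $\mu$ is monotone and the limit is continuous.

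We also need a one-sided bound. The full binomial has tilted mean $m\tanh q$. Conditional on $|k|=j$ the mean is $j\tanh(qj)$, which increases with $j$, so truncation can only lower it. Rounding multiplies each weight by a factor in $[1,1+m^{-2}]$. Hence $\mu\le\tanh q+2m^{-2}$.

With $q_0=\operatorname{artanh}\lambda>q_*$, we conclude that for large $m$,

$$-o(1)\le F_0-\tanh\le\delta-\frac1{2m}\ \text{ on }[0,q_0],\qquad F_0=\lambda+o(1)\ \text{ on }[q_*,Q]. \tag{14}$$

The largest key lies in $[\lambda-3/m,\lambda]$ and has at least $m^2$ copies. For $q\ge q_*$, the sequence $b(k)e^{qk}$ is nondecreasing up to $k_m$, since $b(k-2)/b(k)=(m+k)/(m-k+2)\le e^{2q_*}$. The base partition sum therefore satisfies, for large $m$,

$$Z_0(q)\ge e^{mq\lambda}\ \text{ on }[0,Q],\qquad Z_0(q)=O(m^3)e^{mq\lambda}\ \text{ on }[q_*,Q]. \tag{15}$$

### E.2 Step 2. Add a palette with two sharp switches

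Let $n=\lceil4(A-1)\lambda/\delta\rceil$ and $\Delta=(A-1)\lambda/n$. Since $\lambda>\delta$,

$$\delta\min\{1/8,A-1\}\le\Delta\le\delta/4.$$

For $0\le j\le n+1$ put $v_j=\lambda+j\Delta$ and $q_j=\operatorname{artanh}v_j$. Then $v_n=t-\delta$, $q_{n+1}<Q$, $q_0\ge\Delta$ and $q_{j+1}-q_j\ge\Delta$.

Set $d_1=d_n=5\Delta^{-1}\log m$. For $1<j<n$ set $d_j=T$, a constant chosen below. Define

$$x_j=\lambda+\frac{d_1+\dots+d_j}m,\qquad y_j=\lambda\Big(1-\frac{2j}n\Big),\qquad M_j=\Big\lceil\exp\sum_{j<i\le n}d_iq_i\Big\rceil.$$

Group $0$ consists of $M_0$ copies of the base. For $1\le j\le n$, group $j$ consists of $M_j$ copies of each of $2H$ records: those with $x_j$ in one position and $y_j$ elsewhere, and their negatives. All records lie in $B$ for large $m$. The total count is

$$O\big(m^{3+10Q/\Delta}e^{mR}\big). \tag{16}$$

By symmetry it suffices to check head 1 at $q\ge0$. Put

$$\omega_j(q)=\exp\Big(mqx_j+\sum_{j<i\le n}d_iq_i\Big),\qquad\text{so that}\qquad\omega_j/\omega_{j-1}=e^{d_j(q-q_j)}.$$

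In group $j\ge1$, the copies of the leading record $(x_j,y_j,\dots,y_j)$ have total weight in $[\omega_j,2\omega_j]$. Their value is $v_j+(1+\epsilon)(x_j-\lambda)$. Every other record of the group has key at most $\lambda$. Its weight relative to a leading record is at most $e^{-qd_1}$, which is at most $m^{-5}$ for $q\ge q_0$. By (15), group $0$ has weight at least $\omega_0$, and weight $O(m^3)\omega_0$ for $q\ge q_0$.

All values are bounded by $A$ in absolute value. There are three ranges.

- On $[0,q_0]$, we have $\omega_j\le m^{-5}\omega_0$ for all $j\ge1$. The response is $F_0+O(m^{-5})$, which is accurate by (14).
- On $[q_{n+1},Q]$, we have $\omega_j\le m^{-5}\omega_n$ for all $j<n$. The response is $t-\delta+(1+\epsilon)(x_n-\lambda)+O(m^{-2})$. Here $x_n-\lambda$ is positive and of order $m^{-1}\log m$, while $t-\delta+\Delta\le\tanh q\le t$. So the response is accurate.
- On $[q_i,q_{i+1}]$ with $0\le i\le n$, compare each group $j\ge i+2$ with group $j-1$, and each group $j\le i-2$ with group $j+1$. Together these groups receive attention at most $2ne^{-T\Delta}+o(1)$. Each remaining group returns $v_j+o(1)$, within $2\Delta+o(1)\le\delta/2+o(1)$ of the target. A large constant $T$ makes the response accurate.

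With (16), this proves the upper bound. The error is at most $\delta-1/(4m)$ and each partition sum is exponentially large, so the anchors of A26 may also be added.

### E.3 Step 3. Treat the zero-rate regime

For $\delta\ge t$, the zero record suffices. For $t/(A+1)<\delta<t$, replace $\lambda$ by a number $\lambda'$ strictly between $(t-\delta)/A$ and $\min\{\delta,t/A\}$. Use the two records $\pm\lambda'\mathbf 1$ as the base. Its response is $\lambda'\tanh(m\lambda'q)$, and its partition sum lies in $[e^{mq\lambda'},2e^{mq\lambda'}]$.

Choose $n$ so large that $\Delta\le\delta/4$ and $v_{n+1}<t$, and set every $d_j=T$. In the three ranges above, the retained terms have errors at most $\lambda'$, $t-A\lambda'+o(1)$ and $\delta/2+o(1)$. Each is below $\delta$ by a fixed margin. The discarded attention is $O(e^{-T\min\{\Delta,q_0\}})$, uniformly in $m$. A large constant $T$ therefore gives an accurate library for all large $m$, with a count independent of $m$.

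### E.4 Step 4. Decompose the excess count

Return to $\delta<t/(A+1)$. Take an optimal library and write $\log N=mR+\xi$. By Step 2, $\xi=O(\log m)$. Let $x,y,F$ belong to the odd version of its menu (6).

For each of the $2H$ signed heads $\iota=(h,s)$ with $s=\pm1$, define

$$M_\iota=\max_i sz_{i,h},\qquad Y_\iota(q)=\sum_ie^{mq(sz_{i,h}-M_\iota)}.$$

Each $Y_\iota$ is nonincreasing and at least $1$, with $Y_\iota(0)=N$. Write $\mathbb E_{\iota,q}$ for expectation under $\pi^{sqe_h}$. Let $M$ be the mean of the $M_\iota$, and $\Phi$ the mean of the $\log Y_\iota$. Then $\Phi'=-m(M-x)$ and $M\ge x(Q)\ge\lambda$. Integrating over $[0,q_*]$ and using $x\le u$ gives

$$\xi\ \ge\ \Phi(q_*)+mq_*(M-\lambda). \tag{17}$$

Both terms are nonnegative, so $M-\lambda=O(m^{-1}\log m)$.

For $\iota=(h,s)$, define on the records of the library

$$\varphi_\iota(z)=\frac1{H-1}\sum_{k\ne h}\big(M_{(k,-s)}+sz_k\big)\in[0,2].$$

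The mean of $\mathbb E_{\iota,q}\varphi_\iota$ over $\iota$ is $M+y(q)$. Accuracy at $Q$ gives $A\lambda\le(1+\epsilon)M-\epsilon y(Q)$, that is, $\epsilon(M+y(Q))\le A(M-\lambda)$. Hence

$$\mathbb E_{\iota,Q}\varphi_\iota=O(m^{-1}\log m)\qquad\text{for every }\iota. \tag{18}$$

### E.5 Step 5. Charge the last switch

Define $q'$ by $\tanh q'=\beta+\epsilon\lambda$, the midpoint of $\beta$ and $t-2\delta$. Monotonicity of $x$ and (17) give

$$m(q'-q_*)\big(M-x(q')\big)\le\Phi(q_*)\le\xi,$$

so $x(q')\ge\lambda-o(1)$. It follows that

$$\epsilon\big(M+y(q')\big)\ge Ax(q')-F(q')\ge A\lambda-u(q')-o(1)=\epsilon\lambda-o(1).$$

For large $m$, some signed head $\iota$ therefore has $\mathbb E_{\iota,q'}\varphi_\iota\ge\lambda/2$.

This bound holds in the same way at any fixed query between $q_*$ and $\operatorname{artanh}(t-2\delta)$, with $\lambda/2$ replaced by another positive constant. We use it at

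$$q''=\max\{q',\operatorname{artanh}[t-3\delta]_+\},$$

and let $\iota$ be a signed head with $\mathbb E_{\iota,q''}\varphi_\iota\ge c_1>0$.

The function $\Xi(q)=Y_\iota(q)\,\mathbb E_{\iota,q}\varphi_\iota$ is a nonzero sum of exponentials with nonnegative coefficients, so it is log-convex. We have $\Xi(q'')\ge c_1$. By (18) and monotonicity of $Y_\iota$, we also have $\Xi(q'')/\Xi(Q)\ge c_2m/\log m$ for a constant $c_2>0$. Log-convexity now gives

$$2Y_\iota(q_*)\ge\Xi(q_*)\ge c_1\Big(\frac{c_2m}{\log m}\Big)^{\alpha},\qquad\alpha=\frac{q''-q_*}{Q-q''}\ge\frac{\epsilon\lambda}{3\delta\cosh^2Q}.$$

The last bound uses $1\le\operatorname{artanh}'\le\cosh^2Q$ on $[0,t]$. By (17),

$$\xi\ge\frac1{2H}\log Y_\iota(q_*)\ge\Big(\frac\alpha{2H}-o(1)\Big)\log m.$$

Since $\lambda>t/(A+1)$, this is at least $(c/\delta)\log m$ for large $m$, with $c$ depending only on $Q,\epsilon,H$. This completes the proof of Theorem 5. □

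## F Vector queries

For $Z\in\mathcal K$ and a unit vector $e$, the matrix $Zee^\top$ is the average of $Z$ and $Z(2ee^\top-I_d)$. It lies in $\mathcal K$, so $Ze\in K$. It follows that $\operatorname{span}\mathcal K=(\operatorname{span}K)\otimes\mathbb R^d$. Also $K=-K$. If $\Theta$ is the score set of the scalar layer, that of the vector layer is $\{\theta e^\top:\theta\in\Theta,\ |e|=1\}$.

Given a vector menu $(Z,\ell)$, fix $e$. Then $\theta\mapsto(Z(\theta e^\top)e,\ \ell(\theta e^\top))$ is a scalar menu with no larger error or cost.

Conversely, given an odd scalar menu $(z,\ell)$, assign to $\theta e^\top$ the record $z(\theta)e^\top$ and the price $\ell(\theta)$. Oddness makes this well defined, and it is continuous by compactness. At $\theta e^\top$, the item assigned to $\theta'e'^\top$ has score minus price

$$\langle e,e'\rangle\langle\theta,z(\theta')\rangle-\ell(\theta')\le\max_\pm\big\{\langle\theta,z(\pm\theta')\rangle-\ell(\pm\theta')\big\}\le\langle\theta,z(\theta)\rangle-\ell(\theta).$$

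So (2) holds. The response at query $re$ is $F(r)e$, and the error and cost are unchanged. This proves Proposition 8. □
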